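# Winning Probabilities in Memory Consensus from Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a memory consensus process, the agents of a network repeatedly copy a colour that a neighbour holds now or held in one of the previous $m$ rounds. Kohan Marzagão, Bonatto, Madeira, Gauy and McBurney (2021) found the probability that each colour wins when the network is finite and strongly connected, $m\ge 1$, and each remembered round is consulted with positive probability. Their proof builds a larger memoryless process and applies two earlier theorems to it, one on convergence and one on winning probabilities.

We give a short, self-contained proof that needs neither the larger process nor these theorems. It computes the first two moments of a single bounded score. The second moment shows that the agents eventually agree, and the first shows on what.

## 1 Introduction

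A group of agents can reach a common decision by imitation alone. In the voter model, each agent sits at a node of a graph and, in every round, adopts the colour of a randomly chosen neighbour. This rule can fail when updates are simultaneous: two agents who see only each other and start with different colours will exchange them forever.

Kohan Marzagão et al. (2021) showed that such deadlocks disappear when agents may copy past colours as well as current ones. Their main result, Theorem 1 of that paper, is a formula for the probability that a given colour wins. To prove it, they construct a graph with $m+1$ layers and show by induction that its voter model simulates the process with memory. They then check a criterion on cycle lengths (Kohan Marzagão et al. 2017) to obtain convergence, find the stationary distribution of the layered graph, and apply a theorem of Cooper and Rivera (2016).

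That last theorem rests on a martingale, which can be written down without the layered graph. Doing so still leaves convergence to be proved, and convergence is where deadlocks have to be excluded. Our observation is that the same martingale settles it. In each round its second moment grows by a weighted expected count of disagreements, between the colour an agent adopts and the colours it could have adopted. The martingale is bounded, so these disagreements must stop. An agent who can copy from either of two consecutive rounds then never changes colour again.

This paper contributes the following, for finite strongly connected graphs and independent choices by the agents.

1. A proof of the winning formula, and with it of convergence, whenever the two most recent rounds are consulted with positive probability. This includes the setting of the original theorem. The whole argument consists of Proposition 1 and Theorem 1. It uses no auxiliary graph, no cycle lengths and no absorption theory of Markov chains.
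2. Two by-products of the same computation: a bound on the expected time to consensus in the original setting, and a direct treatment of the boundary cases in which there is no memory or some rounds are never consulted.

## 2 Background and Main Definitions

### 2.1 Graphs and Influence

Throughout, $G=(V,E)$ is a finite, strongly connected directed graph, possibly with loops. Each edge $(v,u)$ has a weight $w(v,u)>0$. We put $w(v,u)=0$ for non-edges and require $\sum_u w(v,u)=1$ for every $v$.

The winning formula is stated in terms of the **stationary distribution** of $G$, the probability vector $\mu$ satisfying
$$\sum_{v}\mu(v)\,w(v,u)=\mu(u)\qquad(u\in V).\tag{1}$$
The number $\mu(v)$ is the **influence** of $v$. Every influence is positive, because $\mu(u)\ge\mu(v)w(v,u)$ carries positivity along edges.

### 2.2 Memory Consensus Protocol

A **configuration** assigns to each node a colour from a finite set.

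**Definition 1 (Memory Consensus Process; Kohan Marzagão et al. 2021).** Fix $m\ge0$, a probability vector $(p_0,\dots,p_m)$ and initial configurations $R_0=s_0,\dots,R_m=s_m$. For each $t\ge m$, every node $v$ draws a pair $(u,i)$ with probability $w(v,u)p_i$ and sets
$$R_{t+1}(v)=R_{t-i}(u).$$
All draws are independent. Colour $c$ **wins** if, from some round onwards, every node has colour $c$.

Up to a null event, winning is the same as reaching the stable consensus of the original paper, since no change is possible after $m+1$ consecutive rounds in which every node has colour $c$.

**Example 1.** Let $G$ consist of two nodes, each pointing only to the other, so that $\mu=(\frac12,\frac12)$. Take $m=1$, $s_0=(\text{red},\text{red})$ and $s_1=(\text{red},\text{blue})$. If $(p_0,p_1)=(1,0)$, the nodes exchange colours forever and neither colour wins.

Some hypothesis on the $p_i$ is therefore necessary. The original paper takes all $p_i>0$ in its definition of the layered graph, and $m\ge1$ in its convergence result. We shall need only $m\ge1$ and $p_0,p_1>0$.

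## 3 Framework and Results for Winning Probabilities

We address three questions in turn.

- **Q1. A Conserved Quantity:** What does one round preserve on average, and by how much does it fluctuate?
- **Q2. The Outcome:** Does some colour win, with what probability, and how soon?
- **Q3. Boundary Cases:** What remains true if $m=0$ or some $p_i$ vanish?

### 3.1 The Score of a Colour

**Definition 2 (Score).** Fix a colour $c$. Let $Y_t(v)$ be $1$ if $R_t(v)=c$ and $0$ otherwise, and let $x_t=\sum_v\mu(v)Y_t(v)$ be the influence held by $c$ in round $t$. The **score** of $c$ in round $t\ge m$ is
$$M_t=\sum_{i=0}^m p_i\,(x_t+x_{t-1}+\dots+x_{t-i}).$$
It lies between $0$ and $\sigma=\sum_{i=0}^m(i+1)p_i$.

The following computation answers Q1. It holds for every $m\ge0$ and every probability vector $(p_0,\dots,p_m)$.

**Proposition 1 (Two Moments).** *For every $t\ge m$, we have $\mathbb E M_{t+1}=\mathbb E M_t$ and*
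$$\mathbb E M_{t+1}^2-\mathbb E M_t^2=\frac12\sum_{v,u,i}\mu(v)^2\,w(v,u)\,p_i\;\mathbb P\big(Y_{t+1}(v)\ne Y_{t-i}(u)\big).\tag{2}$$

*Proof.* Condition on $R_0,\dots,R_t$. The $Y_{t+1}(v)$ are then independent Bernoulli variables with means
$$q(v)=\sum_{u,i}w(v,u)\,p_i\,Y_{t-i}(u).$$
By (1), $\sum_v\mu(v)q(v)=\sum_ip_ix_{t-i}$. Hence
$$M_{t+1}-M_t=\sum_i p_i\,(x_{t+1}-x_{t-i})=\sum_v\mu(v)\big(Y_{t+1}(v)-q(v)\big).$$
So $M_{t+1}$ has conditional mean $M_t$ and conditional second moment
$$M_t^2+\sum_v\mu(v)^2\,q(v)\big(1-q(v)\big).$$
The variance of a Bernoulli variable is half the probability that it differs from an independent copy. A second draw of $(u,i)$ provides such a copy of $Y_{t+1}(v)$, so
$$q(v)\big(1-q(v)\big)=\frac12\sum_{u,i}w(v,u)\,p_i\;\mathbb P\big(Y_{t+1}(v)\ne Y_{t-i}(u)\mid R_0,\dots,R_t\big).$$
Taking expectations gives both claims. ∎

### 3.2 Results on the Outcome

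We can now prove the theorem of Kohan Marzagão et al. (2021).

**Theorem 1 (Winning Probabilities).** *Let $G$ be finite and strongly connected, let $m\ge1$, and let $p_0,p_1>0$. For all initial configurations $s_0,\dots,s_m$ and every colour $c$,*
$$\mathbb P(c\text{ wins})=\sum_{i=0}^m\frac{1-p_0-\dots-p_{i-1}}{\sigma}\sum_{v:\,s_{m-i}(v)=c}\mu(v),\tag{3}$$
*where $\sigma=p_0+2p_1+\dots+(m+1)p_m$.*

*Proof.* Sum (2) over $t$. The left side telescopes and never exceeds $\sigma^2$. So each probability that has a positive coefficient on the right is summable in $t$, and almost surely its event occurs only finitely often. That is, almost surely, for all large $t$,
$$Y_{t+1}(v)=Y_{t-i}(u)\quad\text{whenever }(v,u)\in E\text{ and }p_i>0.\tag{4}$$
Using (4) with $i=0$, and one round later with $i=1$, gives
$$Y_{t+1}(v)=Y_t(u)=Y_{t+2}(v)$$
for every edge $(v,u)$ and all large $t$. Thus each sequence $Y_t(v)$ is eventually constant, and the constants agree along edges. Since $G$ is connected, they have a common value $Z\in\{0,1\}$, and $Z=1$ exactly when $c$ wins.

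Now $M_t=\sigma Z$ for all large $t$, while $\mathbb EM_t=M_m$ for every $t\ge m$. By bounded convergence, $\mathbb P(c\text{ wins})=M_m/\sigma$. This is (3), because the coefficient of $x_{m-i}$ in $M_m$ is $p_i+\dots+p_m$. ∎

**Example 2.** Return to Example 1, now with $(p_0,p_1)=(\frac12,\frac12)$. For red we have $x_0=1$ and $x_1=\frac12$, so $M_1=\frac12\cdot\frac12+\frac12\cdot\frac32=1$. As $\sigma=\frac32$, red wins with probability $\frac23$.

Two further results of the original paper follow at once. The first was an ingredient of the original proof and is here a consequence.

**Corollary 1 (Convergence and Equal Initial States).** *Under the hypotheses of Theorem 1, some colour wins almost surely. If $s_0=\dots=s_m=s$, then $c$ wins with probability $\sum_{v:\,s(v)=c}\mu(v)$.*

*Proof.* The scores of all colours add up to $\sigma$, so the winning probabilities add up to $1$. If the initial configurations coincide, then $M_m=\sigma x_m$. ∎

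To complete the answer to Q2, we keep track of the constants in (2).

**Corollary 2 (Time to Consensus).** *Suppose that $m\ge1$ and all $p_i>0$. Let $\delta$ be the minimum of $\mu(v)^2w(v,u)p_i$ over edges $(v,u)$ and $0\le i\le m$. Let $T\ge m$ be the first round such that only one colour appears in $R_{T-m},\dots,R_T$. Then $\mathbb E[T-m]\le2\sigma^2/\delta$.*

*Proof.* Call $t\ge m$ *discordant* if $R_{t+1}(v)\ne R_{t-i}(u)$ for some edge $(v,u)$ and some $i$. Let $N$ be the number of discordant rounds. Sum (2) over all rounds and all colours. The left side is at most $\sigma^2$, because the scores are non-negative and add up to $\sigma$. On the right, each disagreement is counted for two colours. Hence $\delta\,\mathbb EN\le\sigma^2$.

If neither $t$ nor $t+1$ is discordant, then
$$R_{t+1}(v)=R_t(u)=R_{t+2}(v)=R_{t+1}(u)$$
for every edge $(v,u)$, so $R_{t+1}$ has a single colour. Since $t$ is not discordant and every node has an incoming edge, $R_{t-m},\dots,R_t$ contain only that colour, and so $T\le t$. Thus for each $t$ with $m\le t<T$, either $t$ or $t+1$ is discordant. It follows that $T-m\le2N$. ∎

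On an undirected cycle with $n\ge 3$ nodes and uniformly chosen neighbours, the bound is $4\sigma^2n^2/\min_ip_i$, whatever the parity of $n$ and the number of colours.

#### A Note on the Boundary Cases

The hypothesis $p_0,p_1>0$ was used only to pass from (4) to the common value $Z$. To answer Q3, it is enough to revisit that step. Nothing above depends on this note.

Let $L=\{i+1:p_i>0\}$. A **duration** of a walk with $k$ edges is any sum of $k$ elements of $L$, with repetition allowed. Fix a node $r$, and let $g$ be the greatest common divisor of all durations of closed walks at $r$.

**Proposition 2.** *Let $m\ge0$, let $(p_0,\dots,p_m)$ be any probability vector, and suppose that at least two colours are available. If $g=1$, then (3) holds for all initial configurations. If $g>1$, there are initial configurations from which no colour wins, and (3) fails for some colour.*

*Proof.* Let $g=1$ and consider an outcome for which (4) holds. The integers $d$ such that $Y_{t+d}(r)=Y_t(r)$ for all large $t$ form a subgroup of $\mathbb Z$. Applying (4) along closed walks at $r$ shows that this subgroup contains all their durations, and hence contains $1$. So $Y_t(r)$ is eventually equal to a constant $Z$. Applying (4) along a walk from $v$ to $r$ shows that $Y_t(v)$ is eventually $Z$ as well. The last paragraph of the proof of Theorem 1 now gives (3).

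Let $g>1$. All durations of walks from $v$ to $r$ have the same residue $h(v)$ modulo $g$, since adding a fixed duration of a walk from $r$ to $v$ makes each a multiple of $g$. In particular, $h(v)\equiv\ell+h(u)$ for all $(v,u)\in E$ and $\ell\in L$. For $0\le t\le m$, colour $v$ red in round $t$ if $t\equiv h(v)$, and blue otherwise. Every possible draw preserves this rule in later rounds, because $t\equiv h(v)$ is equivalent to $t-\ell\equiv h(u)$. So $r$ changes colour infinitely often and no colour wins, whereas the right sides of (3) add up to $1$. ∎

For $m=0$, the number $g$ is the period of $G$, and we recover the known winning formula for the memoryless process on an aperiodic graph. In general, $g=1$ is the criterion of Kohan Marzagão et al. (2017) for the layered graph, restated in terms of $G$.

## 4 Related Work

The protocol, formula (3) and Corollary 1 are due to Kohan Marzagão et al. (2021), and theirs is the only earlier proof of (3) that we know. Winning probabilities for the synchronous memoryless model go back to Nakata, Imahayashi and Yamashita (1999) and Hassin and Peleg (2001). Cooper and Rivera (2016) extended them to linear voting models. The martingale obtained by weighting opinions with a stationary distribution comes from this line of work. Our $M_t/\sigma$ is that martingale for the layered graph, with the weights found in the 2021 paper, regrouped so that its increments telescope.

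The use of second moments is also classical. Aldous and Fill (2002, Chapter 14) and an exercise of Mossel and Tamuz (2014, Section 2.2.3) bound memoryless consensus times on undirected graphs through the squared increments of a martingale. Corollary 2 follows that method. Aldous (2013, Proposition 4.3) gives an identity in the spirit of (2) for the averaging process, equating total local disagreement over time with a multiple of the initial variance.

Mossel and Tamuz also give a short proof of the memoryless winning formula on directed graphs. It assumes a loop at every node, which the layered graph does not have, and relies on a separate absorption argument and on the convergence theorem for Markov chains. What we add is identity (2), which compares colours across different rounds, and its use in place of any separate proof of convergence.

In population genetics, copying from a random earlier generation is the seed bank model of Kaj, Krone and Lascoux (2001), which corresponds to uniform weights $w(v,u)=1/|V|$. Etheridge and de Oliveira Madeira (2026) study fixation in a variant where only one of the competing types has a seed bank.

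## 5 Conclusions and Future Work

On a finite strongly connected graph with $p_0,p_1>0$, both convergence and the winning probabilities follow from the first two moments of one score. Memory removes deadlocks for a simple reason: once the outcome of a draw no longer matters, two consecutive rounds that can both be drawn must look the same.

Corollary 2 counts only one disagreement in each discordant round, so it can be far from sharp. It does not explain the speed-ups that Kohan Marzagão et al. (2021) observed in simulations. Since (2) is exact, finer estimates of its right side on particular graphs may help with that question.
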